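\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{d^{\mathrm b}}
\newcommand{\BR}{ERM-BR}

\title{Discounted Reinforcement Learning under Recursive Entropic Risk\\
with No Dependence on the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted Markov decision processes under the recursive entropic risk measure (ERM), for both signs of the risk parameter $\beta$. This objective applies a nonlinear function to a conditional expectation at every step, so averaging sampled returns does not estimate it. We show that it nevertheless admits an exactly unbiased and bounded Monte Carlo estimator, provided that the simulator can be reset to a state already visited. A policy can thus be evaluated to accuracy $\eps$ with
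$O\big(\frac{\cosh(\beta/(1-\gamma))-1}{(1-\gamma)\beta^2\eps^2}\log\frac1\delta\big)$
samples, whatever the number $S$ of states. A lower bound with two states matches this up to an absolute constant. We then obtain model-free policy learning guarantees under general function approximation that do not depend on $S$ and need no Bellman completeness. Finally, we show that evaluation without resets is much harder: from offline data it takes $\Theta(S/\log S)$ samples. The lower bound holds even for the behavior policy itself, and for learning a single binary decision.
\end{abstract}

\section{Introduction}

In risk-neutral reinforcement learning (RL), the discounted return of a simulated trajectory is an unbiased estimate of the value. The cost of this estimate does not depend on the size of the state space. Many methods for large problems rest on this fact, including policy search, policy gradients and approximate policy iteration.

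A risk-sensitive agent who wants time-consistent decisions applies a risk measure \emph{recursively}. With the entropic risk measure (ERM), the value of a policy solves
\[
V(s)=R(s)-\frac{\gamma}{\beta}\log \E\big[e^{-\beta V(s')}\,\big|\,s\big].
\]
Without discounting, the logarithms and exponentials of successive steps cancel, and $V$ is the ERM of the total return. For $\gamma<1$ they do not cancel. The value is then an infinitely nested expectation, and it is not determined by the distribution of the return. The direct remedy is to sample many successors of every state, at a cost exponential in the horizon even when $|\beta|/(1-\gamma)$ is bounded.

Existing guarantees avoid nested simulation by estimating a model or by fitting Bellman backups. Write
\[
H=\frac1{1-\gamma},\qquad h=\frac{e^{\beta H}+e^{-\beta H}-2}{\beta^2}.
\]
For small $\eps$, Bahrami, Mortensen and Talebi learn the optimal values from $\widetilde O(SAH^2h/\eps^2)$ calls to a generative model \cite{BMTgen}.\footnote{The notation $\widetilde O$ hides logarithmic factors.} They also learn a near-optimal policy from an offline dataset whose size is proportional to $SH^2h/\eps^2$ times coverage terms \cite{BMToff}. Their lower bounds show that the factor $h$ is needed. The factor $S$, however, makes such guarantees uninformative for large state spaces. We ask whether recursive risk forces this dependence, or whether it has a Monte Carlo method of its own.

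\subsection{Main Contributions and Paper Organization}

The answer depends on whether the learner can return to a state it has already visited.

With such resets, we give an algorithm called ERM Branching Rollout (\BR). Its output is a bounded random variable whose mean is exactly the recursive value (Theorem~\ref{thm:return}). It uses no model, no learned critic and no truncation of the horizon. For $\eps$ up to a constant times $\min\{H,1/|\beta|\}$, it shows that the minimax sample complexity of evaluating a policy at a given state is
\[
\Theta\bigg(\frac{e^{\beta/(1-\gamma)}+e^{-\beta/(1-\gamma)}-2}{(1-\gamma)\beta^2\eps^2}\,\log\frac1\delta\bigg)
\]
for every $S\ge2$, with absolute constants (Theorems~\ref{thm:eval} and~\ref{thm:LBgen}). Evaluation in an arbitrarily large MDP is therefore no harder than in an MDP with two states. When $|\beta|H\le1$, the rate is the risk-neutral rate $H^3\eps^{-2}\log(1/\delta)$, so the nesting costs only a constant factor.

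We use \BR\ to learn policies, assuming that a function class $\cF$ represents the Q-values of all policies. If $\cF$ has eluder dimension $d$, then
\[
\widetilde O\big(d^2H^4h/\eps^2\big)
\]
calls to a generative model give an $\eps$-optimal policy (Theorem~\ref{thm:eluder}). The exponential factor is the same as in the tabular case. For an arbitrary finite class, we obtain a bound in terms of $\log|\cF|$ from logged states that cover a single policy (Theorem~\ref{thm:cover}). Neither result assumes that $\cF$ is closed under Bellman operators.

Without resets, we prove that $\Omega(S/\log S)$ trajectories are needed to evaluate the policy that generated them, or to choose between two actions at a single state (Theorem~\ref{thm:LBoff}). Under the expected return or the non-recursive ERM, both tasks have sample complexity independent of $S$. The order $S/\log S$ is attained from offline data (Theorem~\ref{thm:UBoff}).

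Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and definitions. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:LB} gives the lower bounds. The algorithm is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:concl} lists what remains open, and the appendices contain the other proofs.

\section{Related Work}\label{sec:related}

\subsection{Risk-sensitive RL}
The closest results are the tabular bounds for discounted recursive ERM in the generative setting \cite{MT,BMTgen} and the offline setting \cite{BMToff}. Optimized certainty equivalents are treated in \cite{MToce,Wang}. Finite-horizon results for ERM, such as \cite{EV,ZLQ}, concern the undiscounted objective, whose exponentiated Bellman equation is linear.

For the discounted objective, Zhang, Hu and Li \cite{ZHL} allow function approximation. They need no resets, but they assume $\beta>0$, approximate Bellman completeness, and coverage of all policies under perturbed kernels. Practical methods for recursive risk and for the related robust MDPs use a learned critic to stand in for the nested value \cite{CJ,EWoK}. We know of no earlier unbiased estimator of the discounted recursive value with cost independent of $S$.

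\subsection{Nested Simulation and Bernoulli Factories}
Sparse sampling \cite{KMN} and multilevel methods \cite{SW,BJKK} have costs independent of $S$. For repeatedly nested expectations, the guarantees of \cite{SW} deteriorate exponentially with the depth of nesting.

Our estimator combines three known ideas. A coin of bias $x$ can be turned into a coin of bias $x^\gamma$ by means of the binomial series. This is due to W\"astlund \cite{Was} for $\gamma=1/2$ and to Mendo \cite{Mendo} in general. Mendo also stops at the first success, and notes that the costs of such factories telescope under composition. Representing the solution of a nonlinear equation by a branching process goes back at least to McKean \cite{McK}; see \cite{HTT} for numerical uses. Estimating a logarithm by a harmonic sum is classical; see \cite{MSS}. What we add is a shift of the exponentiated Bellman equation that turns it into the extinction equation of a branching process with killing. The killing rate is large enough to give the minimax cost.

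\subsection{Policy Learning and Offline Estimation}
The update rule of Theorem~\ref{thm:eluder} is the confident policy iteration of \cite{WGKS}, and the use of a core set follows \cite{LSW}. The update of Theorem~\ref{thm:cover} runs exponential weights at every state, as in \cite{EKM,AKLM}. Those works are risk-neutral and rely on ordinary rollouts.

Our lower bound without resets exploits the sensitivity of recursive preferences to the time at which uncertainty is resolved \cite{KP}. It uses moment matching, and the matching upper bound uses signed weights on sample counts. Both techniques come from the estimation of unseen symbols \cite{VV,WY}. Sublinear value estimation in linear contextual bandits is studied in \cite{KVB}.

\section{Background}\label{sec:background}

\paragraph{Notations.} We write $\|\cdot\|$ for the max-norm and $c,c_1,c_2,\dots$ for positive absolute constants. For a kernel $P$, $Pf$ is the conditional mean of $f$ after one step. Besides $H$ and $h$, we use
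\[
b=|\beta|H,\qquad \theta=\min\{b,1\}.
\]
Thus $\theta/|\beta|=\min\{H,1/|\beta|\}$, and
\begin{equation}\label{eq:basic}
\beta^2h=(e^b-1)(1-e^{-b}),\qquad (1-e^{-1})\theta\le 1-e^{-b}\le\theta .
\end{equation}

\subsection{Discounted Markov Decision Processes with Entropic Risk}
An MDP has finite sets $\cS$ and $\cA$ of sizes $S$ and $A$, an unknown kernel $P$, known rewards $R:\cS\times\cA\to[0,1]$, a discount factor $\gamma\in(0,1)$ and a risk parameter $\beta\ne0$. The agent is risk-averse if $\beta>0$ and risk-seeking if $\beta<0$.

For a stationary policy $\pi$, let $P^\pi$ be the kernel on pairs $z=(s,a)$ that draws $s'\sim P(\cdot|z)$ and $a'\sim\pi(\cdot|s')$. The values of $\pi$ are defined by
\begin{equation}\label{eq:bellman}
Q^\pi=R-\frac\gamma\beta\log\big(P^\pi e^{-\beta Q^\pi}\big),\qquad
V^\pi(s)=-\frac1\beta\log\sum_a\pi(a|s)e^{-\beta Q^\pi(s,a)} .
\end{equation}
The first equation is the fixed-point equation of a $\gamma$-contraction. Its solution is unique and takes values in $[0,H]$. For deterministic policies this is the definition in \cite{BMToff}. For randomized policies, \eqref{eq:bellman} applies the ERM to the choice of action as well; only Theorem~\ref{thm:cover} needs such policies.

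For deterministic $\pi$, let $(\cT^\pi v)(s)=R(s,\pi(s))-\frac\gamma\beta\log (Pe^{-\beta v})(s,\pi(s))$, and let $\cT v=\max_\pi\cT^\pi v$. These operators are monotone $\gamma$-contractions. Their fixed points are $V^\pi$ and the optimal value $V^\star$, which a deterministic policy $\pi^\star$ attains \cite{MT}. For an initial distribution $\nu$ we put $V^\pi(\nu)=\sum_s\nu(s)V^\pi(s)$ and
$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP(s_t=s,a_t=a\mid s_0\sim\nu;\pi)$.

\paragraph{Change of sign.} By \eqref{eq:bellman}, replacing $(R,\beta)$ by $(1-R,-\beta)$ replaces $Q^\pi$ by $H-Q^\pi$. To evaluate a policy we may therefore assume $\beta>0$.

\subsection{Sampling Models}
A \emph{call} at $(s,a)$ returns an independent draw from $P(\cdot|s,a)$. We consider four kinds of access.
\begin{itemize}
\item A \emph{generative model} accepts calls at any pair.
\item A \emph{simulator with resets} accepts calls only at states that were given to the learner or returned by an earlier call.
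\item With \emph{trajectory access}, the learner observes $N$ episodes of unlimited length. Each starts from $\nu$, and the actions may be chosen adaptively.
\item An \emph{offline dataset}, as in \cite{BMToff}, consists of $N$ independent triples with $(s,a)\sim\db$ and $s'\sim P(\cdot|s,a)$. Here $\db$ is the occupancy distribution of a behavior policy.
\end{itemize}
An offline dataset can be produced from $N$ episodes by reading each at an independent geometric time.

\section{The \BR\ Algorithm}\label{sec:alg}

Let $\beta>0$ and $w(z)=e^{-\beta R(z)}$. The function $u=e^{-\beta Q^\pi}$ takes values in $[e^{-b},1]$ and satisfies
\begin{equation}\label{eq:u}
u=w\cdot(P^\pi u)^\gamma .
\end{equation}
The binomial series reads
\begin{equation}\label{eq:binom}
(1-t)^\gamma=1-\sum_{k\ge1}a_kt^k\quad(0\le t<1),\qquad a_k=\frac\gamma k\prod_{j=1}^{k-1}\Big(1-\frac\gamma j\Big)>0 .
\end{equation}
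Because the $a_k$ are positive, \eqref{eq:u} is the extinction equation of a branching process, written for $1-u$. That process cannot be used directly, since its survival cannot be observed in finite time. We therefore measure $u$ from a level $m$ slightly below its range. Set $m=e^{-b-\theta}$ and
\begin{equation}\label{eq:p}
p_z(0)=\frac{1-w(z)}{1-m},\qquad p_z(k)=w(z)\,a_k(1-m)^{k-1}\ \ (k\ge1),\qquad p_z(\star)=\frac{w(z)m^\gamma-m}{1-m}.
\end{equation}
Lemma~\ref{lem:p} shows that $p_z$ is a probability distribution on $\{\star,0,1,2,\dots\}$. An integer is a number of offspring, and the symbol $\star$ stops the whole simulation. \BR\ explores the process depth first. It restarts after each extinction and counts the extinctions before the first $\star$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwFunction{Search}{Search}
\SetKwProg{Fn}{Function}{:}{}
\KwIn{a stationary policy $\pi$ and a pair $z_0$}
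\Fn{\Search{$z$}}{
 draw $J\sim p_z$\;
 \lIf{$J=\star$}{\KwRet true}
 \For{$i=1,\dots,J$}{
  make a call $s'\sim P(\cdot|z)$ and draw $a'\sim\pi(\cdot|s')$\;
  \lIf{\Search{$(s',a')$} is true}{\KwRet true}
 }
 \KwRet false\;
}
$G\leftarrow0$\;
\lWhile{\Search{$z_0$} is false}{$G\leftarrow G+1$}
\KwRet $Z=\frac1\beta\sum_{k=1}^{G}\frac{(1-m)^k}{k}$\;
\caption{\BR\ for $\beta>0$. For $\beta<0$, run it with $(1-R,-\beta)$ and return $H-Z$.}
\end{algorithm}

The algorithm needs only a simulator with resets. As $\beta\to0$, the probability of two or more offspring vanishes, and each search becomes an ordinary rollout of geometric length.

\subsection{Performance Guarantee}
Define
\[
\sigma^2=\frac{2\theta^2}{\beta^2},\qquad \tau=\frac{H(e^{b+\theta}-1)}{\theta}.
\]

\begin{theorem}[Unbiased Return]\label{thm:return}
For every MDP, every $\beta\ne0$, every stationary policy $\pi$ and every pair $z_0$, \BR\ stops almost surely, and its output $Z$ satisfies
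\[
\E[Z]=Q^\pi(z_0),\qquad |Z|\le2H,\qquad \Var(Z)\le\sigma^2 .
\]
Its number of calls is stochastically dominated by a geometric variable of mean $\tau$. Moreover, $\tau\le3He^{b}$ and $\sigma^2\tau\le12Hh$.
\end{theorem}

For deterministic $\pi$, drawing $s\sim\nu$ and starting at $(s,\pi(s))$ gives an unbiased estimate of $V^\pi(\nu)$.

\begin{theorem}[Sample Complexity of Evaluation]\label{thm:eval}
Let $\delta\in(0,1)$ and $0<\eps\le\theta/|\beta|$. There is an algorithm that makes at most
\[
c_1\frac{Hh}{\eps^2}\log\frac2\delta
\]
calls to a simulator with resets, and estimates $Q^\pi(z_0)$ within $\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
Recursive risk measures in general admit no such bound. Consider CVaR at level $1/2$, which maps a uniform choice between two values to their minimum. Take $\gamma\ge1/2$ and a binary tree of depth $\lceil H\rceil$ with uniform transitions and no rewards. Every leaf leads to an absorbing state of reward $1$, except possibly one hidden leaf that leads to an absorbing state of reward $0$. The root has value $0$ if that leaf exists and at least $H/16$ otherwise. Deciding which takes $\Omega(2^H)$ calls.
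\end{remark}

\subsection{Policy Learning}

Let $\cF$ be a class of functions on $\cS\times\cA$. A pair $z$ is \emph{$\eta$-independent} of $z_1,\dots,z_n$ if some $f,f'\in\cF$ satisfy $\sum_i(f(z_i)-f'(z_i))^2\le\eta^2$ and $|f(z)-f'(z)|>\eta$. The \emph{eluder dimension} at scale $\eta$ \cite{RVR} bounds the length of every sequence in which each pair is $\eta$-independent of its predecessors. For linear functions of $d_0$ features, with bounded features and weights, it is $\widetilde O(d_0)$.

\begin{theorem}[Policy Learning with a Generative Model]\label{thm:eluder}
Let $\delta\in(0,1)$, $0<\eps\le\theta/|\beta|$ and $K=\lceil H\log(2H/\eps)\rceil$. Suppose that $\cF$ contains $Q^\pi$ for every deterministic stationary $\pi$, and has eluder dimension at most $d\ge1$ at scale $\eps/(8H)$. There is an algorithm that makes at most
\[
c_2\frac{d^2KH^3h}{\eps^2}\log\frac{2dK}{\delta}
\]
calls and returns a deterministic policy $\widehat\pi$ with $\|V^\star-V^{\widehat\pi}\|\le\eps$ with probability at least $1-\delta$.
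\end{theorem}

For a class of large eluder dimension, we use logged states to decide where to start the rollouts. Suppose that the learner can draw states from a distribution $\mu$, such as the state marginal of $\db$. Let
\[
\widetilde P(s'|s)\propto P(s'|s,\pi^\star(s))\,e^{-\beta V^\star(s')},\qquad
\widetilde d=(1-\gamma)\sum_{t\ge0}\gamma^t\nu\widetilde P^t,\qquad
\widetilde C=\max_s\frac{\widetilde d(s)}{\mu(s)} .
\]
The coefficient $\widetilde C$ involves one policy and one kernel. At $\beta=0$ it is the usual single-policy concentrability coefficient over states.

Let $g(x)=x$ if $\beta<0$, and $g(x)=(1-e^{-\beta x})/\beta$ if $\beta>0$. Starting from the uniform policy $\pi_1$, do the following for $k=1,\dots,K$.
\begin{enumerate}
\item Draw $n$ independent pairs with $s\sim\mu$ and $a$ uniform, and run \BR\ for $\pi_k$ from each.
\item Let $f_k\in\cF$ be a least-squares fit to the $n$ outputs.
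\item Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\lambda g(f_k(s,a))\big)$, where $\lambda=H^{-1}\sqrt{8\log(A)/K}$.
\end{enumerate}
The output $\widehat\pi$ is drawn uniformly from $\pi_1,\dots,\pi_K$.

\begin{theorem}[Policy Learning under Single-policy Coverage]\label{thm:cover}
Let $\cF$ be a finite class of $[0,H]$-valued functions with $\min_{f\in\cF}\|f-Q^\pi\|\le\zeta$ for every stationary $\pi$. For all $K,n\ge1$, the procedure above makes at most $Kn\tau$ calls in expectation to a simulator with resets, and
\[
\E\big[V^\star(\nu)-V^{\widehat\pi}(\nu)\big]\le
c_3He^{\max\{\beta,0\}H}\Bigg[H\sqrt{\frac{\log A}{K}}+\sqrt{A\widetilde C}\,\bigg(\zeta+H\sqrt{\frac{\log(2|\cF|)}{n}}\bigg)\Bigg].
\]
\end{theorem}

\section{Sample Complexity Lower Bounds}\label{sec:LB}

The first lower bound shows that Theorem~\ref{thm:eval} is optimal up to an absolute constant.

\begin{theorem}[Lower Bound with a Generative Model]\label{thm:LBgen}
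Let $\gamma\ge1/2$, $\beta\neq0$, $\delta\in(0,1/4)$ and $0<\eps\le\theta/(24|\beta|)$. Suppose that an algorithm makes at most $N$ calls and, in every MDP with two states and one action, estimates the value of a given state within $\eps$ with probability at least $1-\delta$. Then
\[
N\ge\frac{Hh}{4000\,\eps^2}\log\frac1{4\delta}.
\]
\end{theorem}

The second shows that the resets in Theorem~\ref{thm:eval} cannot be dispensed with.

\begin{theorem}[Lower Bound without Resets]\label{thm:LBoff}
Let $\gamma\ge1/2$, $\beta\ne0$ and $0<\eps\le10^{-4}\theta^2/|\beta|$, and let $S\ge8$ satisfy $S/\log^2S\ge c_4/\theta^2$. There is a family of MDPs with $S$ states and two actions, in which the action matters only at the initial state $s_0$, with the following property. With trajectory access, each of the tasks below requires $N\ge c_5S/\log S$ episodes to succeed with probability $2/3$ on the whole family:
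\begin{itemize}
\item[(i)] estimating within $\eps$ the value at $s_0$ of the policy that always takes the first action;
\item[(ii)] returning a deterministic policy $\widehat\pi$ with $V^\star(s_0)-V^{\widehat\pi}(s_0)\le\eps$.
\end{itemize}
\end{theorem}

The bound also applies to offline datasets. In (i), the behavior policy may be the policy under evaluation. In (ii), it may toss a fair coin at $s_0$, which gives $\max d^{\pi^\star}/\db\le2$. When $|\beta|H=1$, the accuracy is a constant fraction of the range $H$, and $O(H)$ calls with resets solve both tasks.

The lower bound of \cite{BMToff} obtains its factor $S$ from $\Theta(S)$ independent decisions, as in the risk-neutral case. Theorem~\ref{thm:LBoff} shows that under recursive risk a single decision already costs almost as much in terms of $S$. The next result shows that its logarithmic factor is correct.

\begin{theorem}[Offline Evaluation]\label{thm:UBoff}
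For all $\beta\ne0$, $\gamma\in(0,1)$ and $\eps\in(0,H]$ there is a number $C_0=C_0(\beta,\gamma,\eps)$ with the following property. Let $S\ge2$, let $\nu$ be known, and let $\pi$ be a deterministic policy with $d^\pi\le C\db$, where $\db$ is unknown. Then an offline dataset of size $N\ge C_0\,CS/\log S$ suffices to estimate $V^\pi(\nu)$ within $\eps$ with probability at least $2/3$.
\end{theorem}

This theorem settles only the order in $S$. Our $C_0$ is very large, and the estimator is not computationally efficient.

\section{Analysis: Proofs of Theorems~\ref{thm:return} and~\ref{thm:eval}}\label{sec:analysis}

\subsection{Preliminaries}
By the change of sign, we assume $\beta>0$.

\begin{lemma}[Offspring Distribution]\label{lem:p}
For every $z$, $p_z$ is a probability distribution with $p_z(\star)\ge1/\tau$, and
\begin{equation}\label{eq:gen}
1-(1-m)\sum_{k\ge0}p_z(k)x^k=w(z)\big(1-(1-m)x\big)^\gamma\qquad\text{for all }x\in[0,1].
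\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:p}, the left side of \eqref{eq:gen} equals $w(z)\big(1-\sum_{k\ge1}a_k((1-m)x)^k\big)$, so \eqref{eq:binom} gives the identity. Setting $x=1$ gives $1-\sum_{k\ge0}p_z(k)=p_z(\star)$. The numbers $p_z(k)$ are nonnegative. Since $w(z)\ge e^{-\beta}=e^{-b/H}$, we have $w(z)m^{\gamma-1}\ge e^{\theta/H}$. Hence
\[
p_z(\star)\ge\frac m{1-m}\big(e^{\theta/H}-1\big)\ge\frac{\theta}{H(e^{b+\theta}-1)}=\frac1\tau.\qedhere
\]
\end{proof}

\begin{lemma}[Cost]\label{lem:cost}
The number $I$ of invocations of \texttt{Search} in one run of \BR, recursive ones included, satisfies $\PP(I>t)\le(1-1/\tau)^t$ for all integers $t\ge0$. The run makes at most $I$ calls.
\end{lemma}
\begin{proof}
Order the invocations by their starting times. Given the past, each draws $\star$ with probability at least $1/\tau$. Once $\star$ is drawn, every pending invocation returns true and the run ends. This proves the tail bound. Every call is followed by a new invocation, which proves the second claim.
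\end{proof}

In particular, \texttt{Search}$(z)$ terminates almost surely. Let $q(z)$ be the probability that it returns false.

\begin{lemma}[Extinction Probability]\label{lem:q}
For every $z$, $1-(1-m)q(z)=e^{-\beta Q^\pi(z)}$.
\end{lemma}
\begin{proof}
The search returns false exactly when $J\ne\star$ and all $J$ recursive searches return false. These use independent randomness, and each returns false with probability $(P^\pi q)(z)$. Hence
\[
q(z)=\sum_{k\ge0}p_z(k)\,\big((P^\pi q)(z)\big)^k .
\]
Let $v=1-(1-m)q$, which takes values in $[m,1]$. By \eqref{eq:gen} with $x=(P^\pi q)(z)$, we get $v=w\cdot(P^\pi v)^\gamma$. So $-\frac1\beta\log v$ solves the first equation of \eqref{eq:bellman}, and by uniqueness it equals $Q^\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:return}}
\begin{proof}
Termination and the bound on the number of calls follow from Lemma~\ref{lem:cost}. Let $x=(1-m)q(z_0)$. The searches from $z_0$ are independent, so $\PP(G\ge k)=q(z_0)^k$. By Lemma~\ref{lem:q},
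\[
\E[\beta Z]=\sum_{k\ge1}\frac{x^k}k=-\log(1-x)=\beta Q^\pi(z_0).
\]
Also $0\le\beta Z\le\sum_{k\ge1}(1-m)^k/k=b+\theta\le2b$. Hence $Z\in[0,2H]$, and $|H-Z|\le2H$ as well.

If $b\le1$, this range gives $\Var(\beta Z)\le b^2=\theta^2$. For general $b$, let $L_k=\sum_{j\le k}(1-m)^j/j$, so that $\beta Z=L_G$. Then
\[
\E[L_G^2]=\sum_{k\ge1}q(z_0)^k\big(L_k^2-L_{k-1}^2\big)
\le\sum_{k\ge1}\frac{x^k}{k}\Big(2\sum_{j<k}\frac1j+\frac1k\Big)
=\log^2(1-x)+\sum_{k\ge1}\frac{x^k}{k^2}.
\]
The last step uses $\sum_{j=1}^{k-1}\frac1{j(k-j)}=\frac2k\sum_{j<k}\frac1j$. Thus $\Var(\beta Z)\le\sum_kk^{-2}\le2$, and $\Var(Z)\le\sigma^2$ in both cases.

For $b\le1$ we have $\tau=2He^b\sinh(b)/b\le3He^b$, and for $b>1$ we have $\tau\le He^{b+1}\le3He^b$. Finally, $e^{b+\theta}-1=e^\theta(e^b-1)+(e^\theta-1)\le(e+1)(e^b-1)$. With \eqref{eq:basic}, this gives
\[
\sigma^2\tau=\frac{2H\theta(e^{b+\theta}-1)}{\beta^2}\le\frac{2(e+1)}{1-e^{-1}}\,Hh\le12Hh.\qedhere
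\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eval}}
\begin{proof}
Form $\ell=\lceil8\log(2/\delta)\rceil$ groups of $\lceil4\sigma^2/\eps^2\rceil$ independent runs, and return the median of the group means. By Chebyshev's inequality, each mean has error above $\eps$ with probability at most $1/4$. By Hoeffding's inequality, the median has error above $\eps$ with probability at most $e^{-\ell/8}\le\delta/2$.

Let $n\ge\ell$ be the total number of runs, and abort if they need more than $M=\lceil2n\tau\rceil$ invocations. This happens only if fewer than $n$ of the first $M$ invocations draw $\star$. By Lemma~\ref{lem:p} and Chernoff's bound, its probability is at most
$\PP(\mathrm{Bin}(M,1/\tau)<n)\le e^{-n/4}\le\delta/2$.
Since $\sigma^2/\eps^2\ge2$, we have $M\le c\,\sigma^2\tau\eps^{-2}\log(2/\delta)$, and $\sigma^2\tau\le12Hh$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

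The discounted recursive entropic value has an unbiased Monte Carlo estimator whose cost is minimax optimal and independent of the number of states. This makes rollout-based policy learning possible under recursive ERM. Without resets, the sample complexity of evaluation is of order $S/\log S$, which separates the recursive formulation from the non-recursive one.

We do not claim that Theorem~\ref{thm:eluder} is optimal in $d$ or $H$, or that Theorem~\ref{thm:cover} has the best exponential factor. The tabular offline gap left in \cite{BMToff} is a different question, which we have not addressed. Our construction relies mainly on the signs of the coefficients in \eqref{eq:binom}, and it would be useful to know which other recursive preferences allow it.

\appendix

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:eluder}}
\begin{proof}
Let $\eta=\eps/(8H)$. Append pairs to a sequence, each $\eta$-independent of its predecessors, until no such pair is left. This uses no calls and gives $z_1,\dots,z_{d'}$ with $d'\le d$. By maximality, for all $f,f'\in\cF$,
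\begin{equation}\label{eq:core}
\sum_i\big(f(z_i)-f'(z_i)\big)^2\le\eta^2\quad\Longrightarrow\quad\|f-f'\|\le\eta .
\end{equation}
Start from any deterministic $\pi_0$. For $k=0,\dots,K-1$, use Theorem~\ref{thm:eval} to obtain estimates $\widehat q_i$ of $Q^{\pi_k}(z_i)$, each with accuracy $\eta/(2\sqrt d)$ and failure probability $\delta/(dK)$. Choose $f_k\in\cF$ with $\sum_i(f_k(z_i)-\widehat q_i)^2\le\eta^2/4$, or any $f_k\in\cF$ if there is none. Let $\pi_{k+1}(s)$ be a maximizer of $f_k(s,\cdot)$ if
\[
\max_af_k(s,a)>f_k(s,\pi_k(s))+2\eta,
\]
and let $\pi_{k+1}(s)=\pi_k(s)$ otherwise. Return $\pi_K$. The number of calls is at most $dK\cdot c_1Hh\cdot4d\eta^{-2}\log(2dK/\delta)$, which is of the stated order.

With probability at least $1-\delta$, all estimates are accurate. Then $Q^{\pi_k}$ is a feasible choice of $f_k$, and the triangle inequality and \eqref{eq:core} give $\|f_k-Q^{\pi_k}\|\le\eta$. Whether or not the action at $s$ changes, it follows that
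\[
Q^{\pi_k}(s,\pi_{k+1}(s))\ge V^{\pi_k}(s),\qquad Q^{\pi_k}(s,\pi_{k+1}(s))\ge\max_aQ^{\pi_k}(s,a)-4\eta .
\]
The first inequality says that $\cT^{\pi_{k+1}}V^{\pi_k}\ge V^{\pi_k}$. By monotonicity, the iterates of $\cT^{\pi_{k+1}}$ started at $V^{\pi_k}$ increase to $V^{\pi_{k+1}}$. With the second inequality, $V^{\pi_{k+1}}\ge\cT V^{\pi_k}-4\eta$. Hence
$\|V^\star-V^{\pi_{k+1}}\|\le\gamma\|V^\star-V^{\pi_k}\|+4\eta$,
and $\|V^\star-V^{\pi_K}\|\le\gamma^KH+4\eta H\le\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}
To add up regret bounds over states, we need a performance difference inequality whose weights do not depend on the current policy. Let $\omega(s)=e^{\max\{\beta,0\}V^\star(s)}$ and
\[
\Gamma^\pi(s)=g\big(Q^\pi(s,\pi^\star(s))\big)-\sum_a\pi(a|s)\,g\big(Q^\pi(s,a)\big).
\]

\begin{lemma}[Performance Difference]\label{lem:PD}
For every stationary $\pi$, $V^\star(\nu)-V^\pi(\nu)\le H\sum_s\widetilde d(s)\,\omega(s)\Gamma^\pi(s)$.
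\end{lemma}
\begin{proof}
Let $\Delta=V^\star-V^\pi$. By \eqref{eq:bellman} and the definition of $\widetilde P$,
\begin{equation}\label{eq:tilt}
V^\star(s)-Q^\pi(s,\pi^\star(s))=\frac\gamma\beta\log\big(\widetilde Pe^{\beta\Delta}\big)(s).
\end{equation}
It suffices to find $D\ge\Delta$ with $D\le\gamma\widetilde PD+\omega\Gamma^\pi$. Iterating this inequality and averaging over $\nu$ then gives the claim.

\emph{Case 1: $\beta<0$.} By Jensen's inequality, \eqref{eq:tilt} is at most $\gamma(\widetilde P\Delta)(s)$, and $V^\pi(s)\ge\sum_a\pi(a|s)Q^\pi(s,a)$. So $D=\Delta$ works.

\emph{Case 2: $\beta>0$.} Let $D=(e^{\beta\Delta}-1)/\beta\ge\Delta$. By \eqref{eq:bellman}, $\beta\Gamma^\pi(s)=e^{-\beta V^\pi(s)}-e^{-\beta Q^\pi(s,\pi^\star(s))}$. By \eqref{eq:tilt} and $x^\gamma\le1+\gamma(x-1)$,
\[
\beta\omega\Gamma^\pi=e^{\beta\Delta}-\big(\widetilde Pe^{\beta\Delta}\big)^\gamma\ge\beta D-\gamma\beta\widetilde PD.\qedhere
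\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
The cost follows from Theorem~\ref{thm:return}. On $[0,H]$, the function $g$ is $1$-Lipschitz with values in $[0,H]$. Let $e_k(s)=\max_a|f_k(s,a)-Q^{\pi_k}(s,a)|$. Lemma~\ref{lem:hedge}, applied at state $s$ to the gains $g(f_k(s,\cdot))$, gives
\begin{equation}\label{eq:regret}
\frac1K\sum_{k}\Gamma^{\pi_k}(s)\le H\sqrt{\frac{\log A}{2K}}+\frac2K\sum_ke_k(s).
\end{equation}
Let $\|\cdot\|_2$ be the $L^2$ norm under $\mu$ and a uniform action. By the Cauchy--Schwarz inequality,
\[
\sum_s\widetilde d(s)e_k(s)\le\sqrt{A\widetilde C}\,\|f_k-Q^{\pi_k}\|_2 .
\]
Given $\pi_k$, the regression targets are bounded by $2H$ and have conditional mean $Q^{\pi_k}$, by Theorem~\ref{thm:return}. Lemma~\ref{lem:LS} therefore gives $\E\|f_k-Q^{\pi_k}\|_2^2\le2\zeta^2+cH^2\log(2|\cF|)/n$.

The right side of \eqref{eq:regret} is nonnegative, and $0<\omega\le e^{\max\{\beta,0\}H}$. Multiply \eqref{eq:regret} by $H\widetilde d(s)\omega(s)$, sum over $s$ and take expectations. Lemma~\ref{lem:PD} then yields the theorem.
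\end{proof}

\subsection{Proof of Theorem~\ref{thm:UBoff}}
\begin{proof}
We write the mean of a truncated run of \BR\ as a polynomial in $P$, and estimate that polynomial. Write $P(x|s)$ for $P(x|s,\pi(s))$, and let $\mu(s)=\db(s,\pi(s))$. Note that $C\ge1$.

\textbf{Step 1: a multilinear form.}
Run \BR\ from a state drawn from $\nu$. Abort with output $0$ if it needs more than $T=\lceil\tau\log(8H/\eps)\rceil$ calls. By Theorem~\ref{thm:return}, the mean output is within $2He^{-T/\tau}\le\eps/4$ of $V^\pi(\nu)$. Add dummy calls at the initial state so that there are exactly $T$ calls.

Let $\xi=(s_1,x_1,\dots,s_T,x_T)$ list the queried states and the answers. The algorithm sees $P$ only through the answers. So the law $\Xi_j(\cdot|\xi_{<j})$ of $s_j$ given the first $j-1$ calls does not depend on $P$. Neither does the conditional mean $\bar Z(\xi)$ of the output, which satisfies $|\bar Z|\le2H$. For $S\times S$ matrices $B_1,\dots,B_T$, define the known multilinear form
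\[
F(B_1,\dots,B_T)=\sum_\xi\bar Z(\xi)\prod_{j=1}^T\Xi_j(s_j|\xi_{<j})\,B_j(x_j|s_j).
\]
The mean output is $F(P,\dots,P)$.

Let $\varrho_j$ be the law of $s_j$ under $P$. The state $s_j$ is reached from the initial state through a possibly empty chain of earlier calls $i_1<\dots<i_t$, each made at the answer to the preceding one. For fixed indices, the probability that they form such a chain ending at $s$ is at most $(\nu P^t)(s)\le H\gamma^{-t}d^\pi(s,\pi(s))$. A union bound over the at most $2^T$ index sets gives
\begin{equation}\label{eq:rho}
\varrho_j(s)\le C_1C\mu(s),\qquad C_1=2^TH\gamma^{-T}.
\end{equation}

\textbf{Step 2: the estimator.}
Let $n=N/(2T)$. Take $T$ disjoint batches of data with independent $\mathrm{Poisson}(n)$ sizes. By Chebyshev's inequality, their total exceeds $N$ with probability at most $2/N$. We count this event as a failure and analyze the estimator as if the data were unlimited.

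In batch $j$, the counts $N_j(s)$ of the pairs $(s,\pi(s))$ are independent Poisson variables with means $\lambda_s=n\mu(s)$. Let $\widehat P_j$ be the empirical kernel of that batch. Put
\[
k=\frac{\log S}{4T},\qquad\chi(l)=1-\frac{2(-k)^l\,l!}{(2l+2)!},\qquad
\widehat B_j(\cdot|s)=\chi(N_j(s))\,\widehat P_j(\cdot|s).
\]
Since $\chi(0)=0$, unvisited states have zero rows. The estimator is $\widehat F=F(\widehat B_1,\dots,\widehat B_T)$. From $(2l+2)!\ge2(l+1)(l!)^2$ we get $|\chi(l)-1|\le e^k/(l+1)$. In particular, every row of $\widehat B_j$ has $\ell_1$ norm at most $\Lambda=2e^k$.

\textbf{Step 3: bias.}
The cosine series gives $\E[\widehat B_j(\cdot|s)]=\bar B(\cdot|s):=(1-r_s)P(\cdot|s)$, where
\[
r_s=e^{-\lambda_s}\frac{2\big(1-\cos\sqrt{k\lambda_s}\big)}{k\lambda_s},\qquad0\le r_s\le\min\Big\{1,\frac4{k\lambda_s}\Big\},
\]
and $r_s=1$ if $\lambda_s=0$. The batches are independent, so $\E[\widehat F]=F(\bar B,\dots,\bar B)=\E\big[\bar Z(\xi)\prod_j(1-r_{s_j})\big]$. By \eqref{eq:rho},
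\begin{equation}\label{eq:bias}
\big|\E[\widehat F]-F(P,\dots,P)\big|\le2H\sum_{j,s}\varrho_j(s)r_s\le\frac{8HTC_1CS}{kn}.
\end{equation}

\textbf{Step 4: variance.}
Fix $s$ with $\lambda_s>0$ and a function $f$ with $\|f\|\le1$, and let $X=(\widehat B_jf)(s)$. Given $N_j(s)=l\ge1$, the mean of $(X-(Pf)(s))^2$ is at most
\[
2(\chi(l)-1)^2+\frac2l\le\frac{2\Lambda^2}{l+1}.
\]
The last bound also holds for $l=0$. Since $\E[1/(N_j(s)+1)]\le1/\lambda_s$, we obtain $\Var(X)\le2\Lambda^2/\lambda_s$.

Now $\widehat F-\E[\widehat F]=\sum_jD_j$, where $D_j=F(\bar B,\dots,\bar B,\widehat B_j-\bar B,\widehat B_{j+1},\dots,\widehat B_T)$. Given the batches after $j$, we can write
\[
D_j=\sum_s\sum_x(\widehat B_j-\bar B)(x|s)\,f_s(x)\qquad\text{with}\qquad\|f_s\|\le2H\Lambda^{T-j}\varrho_j(s).
\]
The bound holds because $0\le\bar B\le P$ entrywise and the later rows have $\ell_1$ norm at most $\Lambda$. The terms for different $s$ are independent and centered. By \eqref{eq:rho} and $\Lambda^{2T}=4^T\sqrt S$,
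\begin{equation}\label{eq:var}
\E[D_j^2]\le8H^2\Lambda^{2T}\sum_{s:\mu(s)>0}\frac{\varrho_j(s)^2}{n\mu(s)}\le\frac{8H^24^TC_1C\sqrt S}{n}.
\end{equation}

Suppose $N\ge C_0CS/\log S$. Since $\log S\le\sqrt S$, the right sides of \eqref{eq:bias} and \eqref{eq:var} are at most $1/C_0$ times quantities that depend only on $(\beta,\gamma,\eps)$. Choose $C_0$ so that \eqref{eq:bias} is at most $\eps/4$, $\Var(\widehat F)\le T\sum_j\E[D_j^2]\le\eps^2/24$, and $2/N\le1/6$. Then $|\widehat F-\E[\widehat F]|\le\eps/2$ with probability at least $5/6$, and the theorem follows.
\end{proof}

\section{Proofs of the Lower Bounds}

We take $\beta>0$. For $\beta<0$, replace every reward $R$ by $1-R$. This reflects all Q-values about $H/2$ and leaves the testing problems below unchanged.

\subsection{Proof of Theorem~\ref{thm:LBgen}}
\begin{proof}
The state $s_0$ has reward $1$. With probability $p$ it moves to an absorbing state of reward $0$, and otherwise it stays. Let $\kappa=(1-\gamma)/\gamma\le\min\{1,2/H\}$. Substituting $u(s_0)=e^{t-b}$ in \eqref{eq:u} shows that $V(s_0)=H-t/\beta$ when
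\[
p=p(t):=\frac{e^{\kappa t}-1}{e^{b-t}-1}.
\]
Let $t\in[\theta/8,\theta/4]$. Then $b-t\ge3b/4\ge3t$, so $p(t)\le(e^t-1)/(e^{3t}-1)\le1/3$. Also $e^{\kappa t}-1\le2\kappa t\le\theta/H$. By concavity of $x\mapsto1-e^{-x}$,
\[
e^{b-t}-1\ge e^{b-1/4}\cdot\tfrac34(1-e^{-b})\ge\tfrac12(e^b-1).
\]
Using also $1/(1-e^{-x})\le1+1/x$, we obtain
\[
p(t)\le\frac{2\theta}{H(e^b-1)},\qquad
0<\frac{p'(t)}{p(t)}\le\kappa+\frac1t+1+\frac1{b-t}\le\frac{12}\theta .
\]
Take $p_0=p(\theta/8)$ and $p_1=p(\theta/8+3\beta\eps)$. The assumption on $\eps$ keeps the second argument at most $\theta/4$. The two values differ by $3\eps$, and $p_1-p_0\le p_1\log(p_1/p_0)\le36p_1\beta\eps/\theta$. By \eqref{eq:basic}, the divergence between the two Bernoulli laws satisfies
\[
\KL(p_0,p_1)\le\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{3888\,\beta^2\eps^2}{H\theta(e^b-1)}\le\frac{3888\,\eps^2}{Hh}.
\]
By the chain rule, the divergence between the laws of the observations is at most $N\,\KL(p_0,p_1)$. The algorithm gives a test with both error probabilities at most $\delta$. Lemma~\ref{lem:BH} then gives $N\,\KL(p_0,p_1)\ge\log(1/(4\delta))$.
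\end{proof}

\subsection{Proof of Theorem~\ref{thm:LBoff}}

\begin{lemma}[Moment Matching]\label{lem:moments}
Let $k\ge1$ and $L=4k^2$. There is a signed measure $\varsigma$ on $[1,L]$ of total variation norm $1$ such that $\varsigma([1,L])\ge1/2$ and $\int x^j\,\varsigma(dx)=0$ for $j=1,\dots,k$.
\end{lemma}
\begin{proof}
Let $r$ be a polynomial of degree at most $k$ with $r(0)=1$, and let $M=\max_{[0,L]}|r|\ge1$. Markov's inequality for polynomials gives $|r'|\le2k^2M/L=M/2$ on $[0,L]$. Hence $\max_{[1,L]}|r|\ge M/2\ge1/2$. So in $C([1,L])$ the constant $1$ is at distance at least $1/2$ from the span of $x,\dots,x^k$. The Hahn--Banach and Riesz representation theorems give $\varsigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LBoff}]
\textbf{Step 1: the hard MDPs.}
Let $n=S-4$. The states are $s_0$, the middle states $1,\dots,n$, and three absorbing states $s_G,s_B,s_R$. The absorbing states have rewards $1$, $0$ and $r$, where $r$ is fixed in Step 4. All other rewards are $0$.

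At $s_0$, the second action leads to $s_R$. The first action leads to the middle state $i$ with probability $W_i/\sum_jW_j$ (uniformly, if all the weights are zero). The middle state $i$ stays in place with probability $\gamma$. When it leaves, it moves to $s_G$ with probability $p_i\in\{0,\frac12,1\}$, and otherwise to $s_B$.

The only informative part of an episode is the pair formed by its middle state and its final state. We may thus give the learner $N$ independent such pairs, from which any $N$ episodes can be simulated.

\textbf{Step 2: early and late resolution have different values.}
Let $u_p$ be the value of $e^{-\beta V}$ at a middle state with parameter $p$. By \eqref{eq:u},
\[
\Phi(u_p)=1-p(1-e^{-b}),\qquad\text{where }\Phi(u)=H\big(u^{1/\gamma}-\gamma u\big).
\]
On $(0,1]$ we have $\Phi''(u)=\gamma^{-2}u^{1/\gamma-2}\ge1$ and $\Phi'(u)\le(1+\gamma)/\gamma\le3$. Since $\Phi$ is convex and $\Phi(0)=0$, it is increasing on the interval where it is positive. That interval contains $u_0,u_{1/2},u_1$ and $\bar u=(u_0+u_1)/2$.

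It follows that $u_0-u_1\ge(1-e^{-b})/3$. Moreover, $\Phi(u_{1/2})$ is the average of $\Phi(u_0)$ and $\Phi(u_1)$, so strong convexity gives $\Phi(u_{1/2})-\Phi(\bar u)\ge(u_0-u_1)^2/8$. Therefore
\begin{equation}\label{eq:gap}
\Delta:=u_{1/2}-\bar u\ge\frac{(1-e^{-b})^2}{216}\ge\frac{\theta^2}{541}.
\end{equation}
Call a middle state \emph{late} if $p_i=1/2$, and \emph{early} if $p_i$ is drawn uniformly from $\{0,1\}$. A single visit cannot tell the two types apart.

\textbf{Step 3: two priors.}
Let $k=\lceil\log(100n)\rceil$ and $L=4k^2$. Let $\varsigma=\varsigma_+-\varsigma_-$ be the Jordan decomposition of the measure in Lemma~\ref{lem:moments}. Under the prior $\PP_\pm$, the pairs $(W_i,p_i)$ are independent copies of $(W,p)$, where
\[
\PP_\pm(W\in dx,\ \text{late})=\frac{\varsigma_\pm(dx)}x,\qquad
\PP_\pm(W\in dx,\ \text{early})=\frac{\varsigma_\mp(dx)}x\qquad(x\in[1,L]).
\]
These masses sum to at most $1$, and the rest is placed on $(W,p)=(0,0)$. Under both priors, $\E[W]=1$ and $\E[W^2]\le L$. For $0\le l\le j$,
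\begin{equation}\label{eq:match}
(\E_+-\E_-)\big[W^jp^l(1-p)^{j-l}\big]=\int x^{j-1}\varsigma(dx)\cdot(\E_{\rm late}-\E_{\rm early})\big[p^l(1-p)^{j-l}\big].
\end{equation}
This vanishes for all $j\le k$. Indeed, the second factor is zero for $j\le1$, and the first is zero for $2\le j\le k$. On the other hand, the numbers $U_\pm=\E_\pm[Wu_p]\in[e^{-b},1]$ satisfy $U_+-U_-=\varsigma([1,L])\,\Delta\ge\Delta/2$.

\textbf{Step 4: the values are separated.}
The first action at $s_0$ has value $Q=-\frac\gamma\beta\log U$, where $U=\sum_iW_iu_{p_i}/\sum_iW_i$. Under $\PP_\pm$, the variable $W(u_p-U_\pm)$ is centered and has variance at most $L\theta^2$. By Chebyshev's inequality and \eqref{eq:gap},
\[
\PP_\pm\Big(\sum_iW_i<\frac n2\Big)\le\frac{4L}n,\qquad
\PP_\pm\Big(\Big|\sum_iW_i(u_{p_i}-U_\pm)\Big|>\frac{n\Delta}{16}\Big)\le\frac{cL}{n\theta^2}.
\]
Both are at most $0.01$ if $c_4$ is large enough. Outside these events, $|U-U_\pm|\le\Delta/8$. Then $Q\le Q_+$ under $\PP_+$ and $Q\ge Q_-$ under $\PP_-$, where
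\[
Q_+=-\frac\gamma\beta\log\Big(U_+-\frac\Delta8\Big),\qquad Q_-=-\frac\gamma\beta\log\Big(U_-+\frac\Delta8\Big).
\]
Both numbers lie in $[0,\gamma H]$, and $Q_--Q_+\ge\gamma\Delta/(4\beta)\ge\theta^2/(4328\beta)>2\eps$. Choose $r\in[0,1]$ so that the value $\gamma rH$ of the second action is $(Q_++Q_-)/2$. Outside the two events above, a correct answer to either task then identifies the prior.

\textbf{Step 5: the data do not identify the prior.}
Let $\lambda=1/(8e^2k)$. Consider the experiment that reports, for each $i$, two independent Poisson counts with means $\lambda W_ip_i$ and $\lambda W_i(1-p_i)$. The probability of the counts $(l,l')$ at one state is
\[
\sum_{t\ge0}\frac{(-1)^t\lambda^{l+l'+t}}{l!\,l'!\,t!}\,\E_\pm\big[W^{l+l'+t}p^l(1-p)^{l'}\big].
\]
Expanding $1=(p+(1-p))^t$ and using \eqref{eq:match}, we see that the terms with $l+l'+t\le k$ agree under the two priors. The total variation distance at one state is therefore at most
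\[
\sum_{j>k}\frac{(2\lambda L)^j}{j!}\le\sum_{j>k}\Big(\frac{2e\lambda L}k\Big)^j=\sum_{j>k}e^{-j}\le e^{-k}.
\]
For all $n$ states together it is at most $ne^{-k}\le0.01$. So the two error probabilities of any test sum to at least $0.99$.

Now suppose that a learner succeeds with $N\le\lambda n/4$ episodes. Read the two counts at $i$ as the numbers of pairs $(i,s_G)$ and $(i,s_B)$, and list all pairs in random order. Given the MDP and the length of the list, its entries are independent draws with the law from Step 1. When $\sum_iW_i\ge n/2$, the length is Poisson with mean at least $\lambda n/2$. It is then below $N$ with probability at most $8/(\lambda n)\le0.01$, again for $c_4$ large enough.

Giving the first $N$ entries to the learner yields a test whose error probabilities are each at most $1/3+0.03$. This is a contradiction. Hence $N>\lambda n/4\ge c_5S/\log S$.
\end{proof}

\section{Supporting Lemmas}

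\begin{lemma}[{Exponential Weights \cite[Theorem~2.2]{CBL}}]\label{lem:hedge}
Let $g_1,\dots,g_K\in[0,H]^A$ be arbitrary. Let $\pi_1$ be uniform and $\pi_{k+1}(a)\propto\pi_k(a)e^{\lambda g_k(a)}$, with $\lambda=H^{-1}\sqrt{8\log(A)/K}$. Then, for every action $a^\star$,
\[
\sum_{k=1}^K\Big(g_k(a^\star)-\sum_a\pi_k(a)g_k(a)\Big)\le H\sqrt{\frac{K\log A}2}.
\]
\end{lemma}

\begin{lemma}[{Least Squares \cite[Theorem~7.1]{GKKW}}]\label{lem:LS}
Let $(X_i,Y_i)_{i\le n}$ be independent and identically distributed, with $|Y_i|\le B$ and $f_0(x)=\E[Y_1|X_1=x]$. Let $\widehat f$ minimize the empirical squared error over a finite class $\cF$ of functions bounded by $B$. Then, in the $L^2$ norm of the law of $X_1$,
\[
\E\|\widehat f-f_0\|_2^2\le2\min_{f\in\cF}\|f-f_0\|_2^2+\frac{cB^2\log(2|\cF|)}{n}.
\]
\end{lemma}

\begin{lemma}[{Bretagnolle--Huber Inequality \cite[Lemma~2.6]{Tsy}}]\label{lem:BH}
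For all probability measures $\PP_0,\PP_1$ and every event $E$, $\PP_0(E)+\PP_1(E^c)\ge\frac12e^{-\KL(\PP_0,\PP_1)}$.
\end{lemma}

\end{document}
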